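\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Win}{\textsc{Win}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Quantum Query--Memory Tradeoffs in Solving Multiplayer Subtraction Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Subtraction game with $n$ stones, given by its matrix of legal moves, can be solved with $\tilde{O}(n^{1.5})$ quantum queries, against $\Theta(n^2)$ classical ones. The quantum algorithm stores the values of all positions. We show that this memory is optimal up to logarithmic factors.

Fix the number of players, and consider bounded-error quantum algorithms whose memory, classical and quantum together, has size $S$, where $\log n\le S\le n/\mathrm{polylog}\,n$. We prove that they need $\tilde{\Omega}(n^2/\sqrt{S})$ queries to find the value of the initial position, and $\tilde{\Omega}(n^3/S^{1.5})$ queries to list the values of all positions in any order. In particular, polylogarithmic memory allows no polynomial advantage over reading the whole input.

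For restricted Subtraction games, when the values must be listed in increasing order of positions, we determine the tradeoff: it is $\tilde{\Theta}(n^2/\sqrt{S})$, both for exact and for bounded-error algorithms.
\end{abstract}

\section{Introduction}

\emph{Quantum dynamic programming} gains its speed by running Grover's search over a table of values computed earlier. The table must be readable in superposition, and such memory is expensive. This has motivated algorithms that trade time for a smaller table \cite{cvzz2026}, and it raises the question of how much of the table is needed.

\emph{Subtraction games} are a basic example of the method. For two players and $n$ stones, \cite{kks2019} give a quantum algorithm with $O(n^{1.5}\log n)$ queries. For restricted games, which have at most one move in each position, \cite{hyzl2020} find the values of all positions without error using $O(n^{1.5})$ queries. Kravchenko, Khadiev, Serov and Kapralov \cite{kksk2020} extend both results to $k$ players. The classical complexity of all these problems is $\Theta(n^2)$. For two players and unlimited memory, the tight quantum bound $\Theta(n^{1.5})$ is reported in \cite[Section 10.33.19]{s2026}. We know of no larger lower bound for any memory size.

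The algorithms of \cite{kksk2020} keep a table of $\Theta(n\log k)$ bits. We investigate algorithms with $T$ queries and only $S$ bits or qubits of memory. For every fixed $k\ge2$ and $\log n\le S\le n/\mathrm{polylog}\,n$, we obtain the following bounds for bounded error.
\begin{itemize}
\item Finding the value of a game requires $T=\tilde{\Omega}(n^2/\sqrt{S})$ (Theorem~\ref{th:value}). So the quantum advantage is at most $\tilde{O}(\sqrt{S})$, and $T=\tilde{O}(n^{1.5})$ forces $S=\tilde{\Omega}(n)$, even when the answer is a single bit.
\item Listing the values of all positions, in any order, requires $T=\tilde{\Omega}(n^3/S^{1.5})$ (Theorem~\ref{th:all}).
\item For restricted games, listing the values in increasing order of positions has complexity $\tilde{\Theta}(n^2/\sqrt{S})$, attained by an exact algorithm (Theorems~\ref{th:restricted-lower} and~\ref{th:restricted-upper}).
\end{itemize}
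The first two bounds meet the known algorithm, up to logarithmic factors, when $S$ is nearly linear. We do not claim that they are tight for smaller $S$.

Quantum time--space lower bounds are well developed for problems with many outputs \cite{ksw2007,hm2023,bkw2024}. Following \cite{bc1982}, one cuts the computation into segments and shows that no segment produces many outputs. This does not apply to decision problems, as discussed in \cite[Section 3]{a2021}. The closest earlier work is that of Hao, Huang and Liu \cite{hhl2026}, who design a nested collision problem with a short output and prove a polynomial tradeoff for it. Gao, Ji and Xie \cite{gjx2026} build on it a decision problem whose quantum advantage disappears in small space. Memory lower bounds for collision finding appear in \cite{mz2026,coll2026}. These works do not treat games or dynamic programming. Our first bound concerns a previously studied total function, and for polylogarithmic memory it is within a polylogarithmic factor of the input length.

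Our hard games consist of $O(\log n)$ sparse random tables. A small submatrix of each table determines which submatrix of the next one matters, and the description of this submatrix is slightly too long to be stored. We show that each further table doubles the time needed to make progress. This scheme is modelled on pebbling lower bounds for stacks of superconcentrators \cite{lt1982}, and repeated nesting is also suggested in \cite[Section 1.2]{hhl2026}. We measure progress by Fourier degree, as in the polynomial and recording methods \cite{bbcmw2001,z2019,hm2023}.

The main difficulty is to show that two consecutive computations of approximately low degree compose into one of approximately low degree. This obstacle is identified in \cite[Conjecture 2.2]{hhl2026}, where it is avoided by working with expectations. Lemma~\ref{lem:compose} overcomes it at the price of a polylogarithmic factor in the degree. It does not settle that conjecture, which asks for a factor of two.

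Section~\ref{sec:defs} fixes the model and the notation. Section~\ref{sec:general} proves the lower bounds for general Subtraction games. Section~\ref{sec:restricted} gives the lower bound and the algorithm for restricted games.

\section{Definitions}\label{sec:defs}

\subsection{Subtraction Games}

We follow \cite{kksk2020}. A game has positions $0,\ldots,n$ and is given by bits $\Gamma_{ji}$, $0\le i<j\le n$, where $\Gamma_{ji}=1$ means that a heap of $j$ stones may be reduced to $i$ stones. The $k\ge2$ players move in cyclic order. The player who cannot move gets $0$, the preceding player gets $k-1$, the one before gets $k-2$, and so on. A game is \emph{restricted} if every row of $\Gamma$ contains at most one $1$.

\subsection{Winning Function}

The \emph{value} of position $j$ is the payoff of the player to move under optimal play:
$$
\Win(\Gamma,j)=\begin{cases}
0 & \text{if $j$ has no moves,}\\
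\displaystyle\max_{i:\,\Gamma_{ji}=1}\big((\Win(\Gamma,i)-1)\bmod k\big) & \text{otherwise.}
\end{cases}
$$
We write $\Win(\Gamma)=\Win(\Gamma,n)$. A \emph{delay} of a position $p$ is a position whose only move leads to $p$. Its value is that of $p$ minus one, modulo $k$.

\subsection{Computational Model}

An algorithm with \emph{memory} $S$ acts on a register $\mathcal{M}$ of $S$ qubits, initially in the state $\ket{0}$. It alternates $T$ queries $\ket{j,i}\ket{\beta}\mapsto\ket{j,i}\ket{\beta\oplus\Gamma_{ji}}$ with arbitrary input-independent quantum operations, which may differ from step to step. Measurements, resets and fresh randomness are free, but stored classical bits count towards $S$. We put $\lambda=\lceil\log_2n\rceil$. Since the register must hold a query, $S\ge\lambda$.

Each operation may append classical symbols to a write-only tape, which does not count as memory. An algorithm \emph{lists all values} if it writes each pair $(j,\Win(\Gamma,j))$, $1\le j\le n$, once. It lists them \emph{in order} if $j$ increases along the tape. \emph{Bounded error} means that on every admissible input the whole tape is correct with probability at least $2/3$.

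A \emph{segment} is a sequence of consecutive steps of an algorithm. Dilating each operation with a fresh environment, we represent a segment by an input-dependent isometry $V:\mathcal{M}\to\mathcal{M}\otimes\mathcal{E}$. The symbols that it writes are the outcome of a fixed projective measurement on $\mathcal{E}$. If $V$ follows $U$, their composition is $(V\otimes I)U$, which we abbreviate to $VU$. We multiply other operators in the same way. The operator and Hilbert--Schmidt norms then satisfy
\begin{equation}\label{eq:product}
\|XY\|_\HS\le\|X\|_\op\|Y\|_\HS\le\|X\|_\HS\|Y\|_\HS .
\end{equation}

The state $\sigma$ of the memory before a segment may depend on the input, but always $\sigma\preceq I$. As in \cite{ksw2007}, it follows that an event given by a projector $Z$ on $\mathcal{E}$ has probability
\begin{equation}\label{eq:advice}
\mathrm{tr}(ZV\sigma V^*)\le\|ZV\|_\HS^2 .
\end{equation}

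\subsection{Properties of Segments}

Suppose that some entries of $\Gamma$, called \emph{cells}, are independent random bits $x_c$ with mean $\delta$, and the other entries are fixed. Put $\chi_c=(x_c-\delta)/\sqrt{\delta(1-\delta)}$ and $\chi_A=\prod_{c\in A}\chi_c$. Every operator-valued function of the cells has a Fourier expansion $F=\sum_A\hat{F}(A)\chi_A$, and we use the norm
$$
\|F\|^2=\E\|F\|_\HS^2=\sum_A\|\hat{F}(A)\|_\HS^2 .
$$
Every segment has norm $2^{S/2}$. Part (a) of the next lemma is the usual recording estimate \cite{z2019,hm2023}.

\begin{lemma}\label{lem:sparse}
Let $V$ be a segment with at most $t$ queries.
\begin{enumerate}
\item[(a)] For every integer $s\ge1$, $\big\|\sum_{|A|\ge s}\hat{V}(A)\chi_A\big\|\le2^{S/2}\big(2et\sqrt{\delta}/s\big)^s$.
\item[(b)] For every set $B$ of cells, $\sum_{A\supseteq B}\|\hat{V}(A)\|_\HS^2\le2^S(4\delta)^{|B|}$.
\end{enumerate}
\end{lemma}
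\begin{proof}
(a) Let $a_{t,s}$ be the norm of the part of degree at least $s$ after $t$ queries. Input-independent isometries do not change it. In the Hadamard basis of the answer qubit, a query multiplies each row of the operator by a constant sign or by
$$(-1)^{x_c}=1-2\delta-2\sqrt{\delta(1-\delta)}\,\chi_c$$
for some cell $c$. This preserves the norm and raises the degree by at most one. From a homogeneous function $F$ of degree $s-1$ it produces a part of degree $s$ with norm at most $2\sqrt{\delta}\|F\|$. Hence $a_{t+1,s}\le a_{t,s}+2\sqrt{\delta}\,a_{t,s-1}$. Since $a_{t,0}=2^{S/2}$ and $a_{0,s}=0$ for $s\ge1$, we get $a_{t,s}\le2^{S/2}\binom{t}{s}(2\sqrt{\delta})^s$.

(b) The function $\sum_{A\supseteq B}\hat{V}(A)\chi_{A\setminus B}$ is the average of $V\chi_B$ over the cells of $B$. Its Hilbert--Schmidt norm is everywhere at most $2^{S/2}\,\E|\chi_B|\le2^{S/2}(2\sqrt{\delta})^{|B|}$.
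\qed
\end{proof}

\section{General Subtraction Games}\label{sec:general}

Throughout this section $n$ exceeds a sufficiently large absolute constant, and
\begin{equation}\label{eq:range}
k\ge2,\qquad\lambda\le S\le\frac{n}{k\lambda^{12}} .
\end{equation}
All implied constants are absolute.

\subsection{Hard Games}

We use the parameters
$$
L=2\lambda,\quad g=20\lambda S,\quad d=\lambda g,\quad\eta=\frac{S}{4d}=\frac{1}{80\lambda^2},\quad D=d+\frac{4\lambda d}{\eta^2},\quad m=8D .
$$
Thus $m=\Theta(\lambda^7S)$. Let $N=2^b$ be the largest power of two not exceeding $n/(16\lambda m)$, and let $R=\lfloor n/(k\lambda^3)\rfloor$. By \eqref{eq:range}, $N=\Omega(\lambda^4)$ and $2mb\le R$. Define $\delta$ by $(1-\delta)^m=1/2$, so that $\delta<1/m$. Finally, put
\begin{equation}\label{eq:tstar}
s=\left\lfloor\frac{gN^2}{6}\right\rfloor\ge g,\qquad
t^*=\left\lfloor\frac{s\sqrt{m}}{12}\right\rfloor=\Theta\left(\frac{n^2}{\lambda^{11.5}\sqrt{S}}\right).
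\end{equation}

We fix an $R\times m$ Toeplitz matrix $M$ over $\mathbb{F}_2$ such that
\begin{equation}\label{eq:matrix}
\text{every nonempty sum of at most $2d$ distinct rows has weight above $2D$.}
\end{equation}
This is the linear-code condition used for resilient functions \cite{cghfrs1985}. To see that $M$ exists, choose its diagonals uniformly at random. In a fixed nonempty sum of rows, each coordinate involves a diagonal that does not occur in the preceding coordinates, so the sum is uniform in $\mathbb{F}_2^m$. By Hoeffding's inequality its weight is at most $2D=m/4$ with probability at most $e^{-m/8}=e^{-D}$. There are at most $(R+1)^{2d}\le2^{2\lambda d}<e^D$ such sums.

The cells form \emph{tables} $H_0,\ldots,H_L$ of size $mN\times mN$. They are independent and equal $1$ with probability $\delta$. The rows of each table are split into $m$ groups of size $N$, and so are the columns. An \emph{address} is a string of $2mb$ bits, which selects one row from each row group and one column from each column group. We define an address $y_\ell$ for each table as follows.
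\begin{enumerate}
\item The address $y_0$ is the zero string.
\item The $m^2$ cells of $H_\ell$ whose row and column are both selected by $y_\ell$ are \emph{live}. They form the set $\Lambda_\ell$.
\item The string $z_\ell\in\{0,1\}^m$ has as its $a$-th bit the OR of the live cells in the $a$-th selected row.
\item The address $y_{\ell+1}$ consists of the first $2mb$ bits of $Mz_\ell$.
\end{enumerate}
Note that $\Lambda_\ell$ depends only on $H_0,\ldots,H_{\ell-1}$.

\begin{lemma}\label{lem:game}
The cells can be placed in a $k$-player game $\Gamma$ with $n$ stones, whose other entries are fixed, so that $\Win(\Gamma)$ is the parity of $z_L$, and the values of $R$ fixed \emph{marked} positions are the bits of $Mz_L$.
\end{lemma}
\begin{proof}
We create positions one at a time, with moves to earlier positions only. A position \emph{holds} a bit $\beta$ if its value is $1-\beta$. Thus position $0$ holds the constant $1$. Position $1$ is a delay of position $0$ and has value $k-1$.

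\emph{Gates.} Given any positions $p_1,\ldots,p_r$, create a position with moves to all of them and to position $1$. Its value is $k-1$ if some $p_i$ has value $0$, and $k-2$ otherwise. After $k-2$ successive delays these values become $1$ and $0$. So with $k-1$ new positions we can hold the bit ``no $p_i$ has value $0$''. For positions that hold bits this is a NOR gate. Hence a Boolean circuit costs $O(k)$ positions per gate.

\emph{Columns.} Suppose that the bits of $y_\ell$ are held. For each of them and each $\beta\in\{0,1\}$, take a position holding ``this bit equals $\beta$'' and delay it $k-1$ times. A move to the resulting position pays $0$ if the bit equals $\beta$, and $1$ otherwise. Each column of $H_\ell$ gets one position, with moves to the $b$ such positions that spell its index in its group. Its value is $0$ if the column is selected, and $1$ otherwise.

\emph{Rows.} Each row of $H_\ell$ gets one position. It has moves to the $b$ positions holding ``this bit differs from $\beta$'' that spell its index, and its moves to the column positions are given by $H_\ell$. Its value is $0$ exactly when all its moves lead to value $1$, that is, when the row is selected and all its live cells are zero. So the gate applied to the $N$ rows of group $a$ holds the $a$-th bit of $z_\ell$.

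\emph{Size.} Multiplication by an $r\times m$ Toeplitz matrix, $r\ge m$, is part of a product of two polynomials of degree $O(r)$ over $\mathbb{F}_2$. Such products have circuits of size $O(r\log r\log\log r)$ \cite{s1977}. We use them to compute the addresses and $Mz_L$, and then compute the parity of $z_L$. We negate the output bits, so that the values equal the bits themselves. Rows and columns take $2mN(L+1)\le3n/8$ positions. All the rest takes $O(km\lambda^4+kR\lambda^2)=O(n/\lambda)$ positions. We give the last position the number $n$ and leave the unused positions without moves.
\qed
\end{proof}

\subsection{Quantum Query Complexity}

Fix $H_0,\ldots,H_{\ell-1}$, and then fix all remaining cells outside $\Lambda_\ell$. A function of the tables becomes a function of $m^2$ independent bits. Let $\Pi^\ell_{>r}$ keep, for every such fixing, the Fourier terms of degree greater than $r$ in these bits, and let $\Pi^\ell_{\le r}$ keep the others. Both are orthogonal projections. We say that $F$ has \emph{$\ell$-degree} at most $r$ if $\Pi^\ell_{>r}F=0$. The $\ell$-degree of a product is at most the sum of the $\ell$-degrees of the factors.

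A function of small $\ell$-degree is uncorrelated with any small part of $Mz_\ell$.

\begin{lemma}\label{lem:hide}
Let $q$ be a real function of $\ell$-degree at most $2D$. Then $\E[q\,(-1)^{u\cdot z_\ell}]=0$ for every $u\in\mathbb{F}_2^m$ of weight above $2D$. Moreover, for every set $I$ of at most $2d$ rows of $M$ and every $v\in\{0,1\}^I$,
$$\E\big[q\cdot\mathbf{1}\{(Mz_\ell)_I=v\}\big]=2^{-|I|}\,\E[q].$$
\end{lemma}
\begin{proof}
Fix all cells outside $\Lambda_\ell$ as above. Each monomial of $q$ misses some selected row $a$ with $u_a=1$. The $a$-th bit of $z_\ell$ depends only on this row and is unbiased by the choice of $\delta$. This proves the first claim. For the second, expand the indicator in the characters of $\mathbb{F}_2^I$. By \eqref{eq:matrix} and the first claim, only the trivial character contributes.
\qed
\end{proof}

We next compose two segments. It is not enough to multiply their low-degree approximations, because these can be very large on rare inputs. Instead we smooth one factor, which keeps it bounded, and then remove the smoothing by extrapolation.

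\begin{lemma}\label{lem:compose}
Let $U$ and $V$ be consecutive segments with $\|\Pi^\ell_{>d}U\|\le\varepsilon$ and $\|\Pi^\ell_{>d}V\|\le\varepsilon$. Then
$$\|\Pi^\ell_{>D}(VU)\|\le2^{2S}(\varepsilon+2^{-g}).$$
\end{lemma}
\begin{proof}
We omit the superscript $\ell$. For $0\le\rho\le1$, let $\mathcal{N}_\rho$ average a function over resampling each cell of $\Lambda_\ell$ independently with probability $1-\rho$, all other cells being kept. It multiplies the terms of $\ell$-degree $i$ by $\rho^i$. Put
$$P=\Pi_{\le d}U,\qquad Q=\Pi_{\le d}V,\qquad F(\rho)=\Pi_{>D}(V\cdot\mathcal{N}_\rho P).$$
Then $F$ is a polynomial of degree at most $d$ in $\rho$, with coefficients in a Hilbert space.

We need two bounds that hold on every input. First, $\|\mathcal{N}_\rho U\|_\HS\le2^{S/2}$, since $\mathcal{N}_\rho U$ is an average of isometries. Second, the Fourier term of $V$ indexed by $A\subseteq\Lambda_\ell$ equals $\prod_{c\in A}(1-\E_c)\prod_{c\in\Lambda_\ell\setminus A}\E_c\,V$, where $\E_c$ averages over the cell $c$. Its operator norm is at most $2^{|A|}$, so $\|Q\|_\op\le(1+2m^2)^d\le2^{2\lambda d}$.

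Now let $0\le\rho\le1-\eta^2$, and write
\begin{align*}
V\cdot\mathcal{N}_\rho P={}&V\cdot\mathcal{N}_\rho(P-U)+(V-Q)\cdot\mathcal{N}_\rho U\\
&+Q\cdot\Pi_{>D-d}\,\mathcal{N}_\rho U+Q\cdot\Pi_{\le D-d}\,\mathcal{N}_\rho U .
\end{align*}
By \eqref{eq:product}, the first term has norm at most $\varepsilon$, and the second at most $2^{S/2}\varepsilon$. The third has norm at most
$$2^{2\lambda d}(1-\eta^2)^{D-d}\,2^{S/2}\le2^{2\lambda d}e^{-4\lambda d}\,2^{S/2}\le2^{S/2-g}.$$
The fourth has $\ell$-degree at most $D$ and is annihilated by $\Pi_{>D}$. Hence
$$\|F(\rho)\|\le\gamma:=\varepsilon+2^{S/2}(\varepsilon+2^{-g})\qquad\text{for }0\le\rho\le1-\eta^2 .$$

By the extremal property of Chebyshev polynomials \cite{r1990}, a real polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(\xi+\sqrt{\xi^2-1})^d$ at every $\xi\ge1$. The increasing affine map from $[0,1-\eta^2]$ onto $[-1,1]$ sends $1$ to $\xi=(1+\eta^2)/(1-\eta^2)$. Applying this to $\mathrm{Re}\langle G,F(\rho)\rangle$ for every unit vector $G$ gives
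$$\|F(1)\|\le\left(\frac{1+\eta}{1-\eta}\right)^d\gamma\le e^{2\eta d/(1-\eta)}\gamma\le e^{2S/3}\gamma\le2^S\gamma .$$
Finally, $\|\Pi_{>D}(VU)\|\le\|V(U-P)\|+\|F(1)\|\le\varepsilon+2^S\gamma\le2^{2S}(\varepsilon+2^{-g})$.
\qed
\end{proof}

Composition has raised the degree from $d$ to $D$. Passing to the next table brings it back to $d$.

\begin{lemma}\label{lem:next}
Let $1\le\ell\le L$, and let $V$ be a segment with at most $t^*$ queries. Then
$$\|\Pi^\ell_{>d}V\|\le\|\Pi^{\ell-1}_{>D}V\|+3\cdot2^{(S-g)/2}.$$
\end{lemma}
\begin{proof}
Expand $V=\sum_AV_A\chi_A$, where $A$ ranges over the sets of cells of $H_\ell$ and $V_A$ is a function of the other tables. The projection $\Pi^\ell_{>d}$ multiplies $V_A$ by the indicator of $|A\cap\Lambda_\ell|>d$.

Call a set of $g$ cells a \emph{matching} if they lie in distinct rows and distinct columns. If $|A\cap\Lambda_\ell|>d$, then one of the three conditions below holds. Let $K_i$ be the orthogonal projection that multiplies the coefficient of $\chi_A$ by the indicator of the $i$-th condition. Then $\|\Pi^\ell_{>d}V\|\le\|K_1V\|+\|K_2V\|+\|K_3V\|$.
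\begin{enumerate}
\item $|A|\ge s$.

By \eqref{eq:tstar}, $2et^*\sqrt{\delta}/s\le e/6<1/2$. Lemma~\ref{lem:sparse}(a) gives
$$\|K_1V\|\le2^{S/2-s}\le2^{(S-g)/2}.$$

\item $|A\cap\Lambda_\ell|>d$, and $A\cap\Lambda_\ell$ contains no matching.

Fix $H_0,\ldots,H_{\ell-1}$. By K\H{o}nig's theorem, $A\cap\Lambda_\ell$ is covered by some $g$ of the $2m$ selected rows and columns. These contain at most $gm$ live cells. So $A$ contains one of at most $\binom{2m}{g}\binom{gm}{d}$ fixed sets of size $d$. Apply Lemma~\ref{lem:sparse}(b) to each of them, and average over the fixed tables. Since $(2m)^g\le2^d$, we get
$$\|K_2V\|^2\le2^S(2m)^g\left(\frac{4e\,gm\,\delta}{d}\right)^d\le2^S\left(\frac{8e}{\lambda}\right)^d\le2^{S-g}.$$

\item $|A|<s$, and $A\cap\Lambda_\ell$ contains a matching.

Put $P=\Pi^{\ell-1}_{\le D}V=\sum_AP_A\chi_A$, so that $\|K_3V\|\le\|\Pi^{\ell-1}_{>D}V\|+\|K_3P\|$. Each $P_A$ is the average of $P\chi_A$ over $H_\ell$. Hence $\|P_A\|_\HS^2$ has $(\ell-1)$-degree at most $2D$. For a fixed matching $B$, the event $B\subseteq\Lambda_\ell$ either is impossible or prescribes exactly $2gb\le2d$ bits of $Mz_{\ell-1}$. By Lemma~\ref{lem:hide},
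\begin{align*}
\|K_3P\|^2&\le\sum_{|A|<s}\ \sum_{\text{matchings }B\subseteq A}\E\big[\|P_A\|_\HS^2\cdot\mathbf{1}\{B\subseteq\Lambda_\ell\}\big]\\
&\le\binom{s}{g}N^{-2g}\|P\|^2\le\left(\frac{e}{6}\right)^g2^S\le2^{S-g}.
\end{align*}
\end{enumerate}
Adding the three bounds proves the lemma.
\qed
\end{proof}

\begin{lemma}\label{lem:last}
Every segment $V$ with at most $t^*$ queries has $\|\Pi^L_{>d}V\|\le2^{-g/4}$.
\end{lemma}
\begin{proof}
Let $\varepsilon_\ell$ be the supremum of $\|\Pi^\ell_{>d}V\|$ over segments with at most $\min(2^\ell,t^*)$ queries. A segment with one query has degree at most one, so $\varepsilon_0=0$. For $\ell\ge1$, split a segment into two with at most $\min(2^{\ell-1},t^*)$ queries each. Lemma~\ref{lem:compose} for table $\ell-1$, followed by Lemma~\ref{lem:next}, gives
$$\varepsilon_\ell\le2^{2S}(\varepsilon_{\ell-1}+2^{-g})+3\cdot2^{(S-g)/2}\le2^{2S}(\varepsilon_{\ell-1}+2^{-g/2}).$$
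Therefore $\varepsilon_L\le2^{2SL+1-g/2}=2^{1-6\lambda S}\le2^{-g/4}$. It remains to note that $t^*\le n^2\le2^L$.
\qed
\end{proof}

\begin{theorem}\label{th:value}
Let $k\ge2$ and $\lambda\le S\le n/(k\lambda^{12})$. Every bounded-error quantum algorithm with memory $S$ that computes $\Win(\Gamma)$ for $k$-player Subtraction games makes
$$T=\Omega\left(\frac{n^2}{\sqrt{S}\,\log^{12}n}\right)$$
queries.
\end{theorem}
\begin{proof}
Suppose that $T\le t^*$, and run the algorithm on the random game of Lemma~\ref{lem:game}. Its value $f$ is the parity of $z_L$. Regard the whole algorithm as a segment $V$, and put $\psi=V\ket{0}$ and $\phi=\Pi^L_{\le d}\psi$. Then $\|\phi\|\le1$, and $\|\psi-\phi\|\le2^{-g/4}$ by Lemma~\ref{lem:last}.

Let $Z_0$ and $Z_1$ project onto the answers $0$ and $1$. The squared length $q_v$ of $Z_v\phi$ is a function of $L$-degree at most $2d$. By the first claim of Lemma~\ref{lem:hide} with $u=(1,\ldots,1)$,
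$$\|Z_f\phi\|^2=\sum_{v\in\{0,1\}}\E\big[q_v\cdot\mathbf{1}\{f=v\}\big]=\frac12\,\E[q_0+q_1]\le\frac12 .$$
So the average success probability is $\|Z_f\psi\|^2\le(2^{-1/2}+2^{-g/4})^2<2/3$. This contradiction shows that $T>t^*$, and \eqref{eq:tstar} completes the proof.
\qed
\end{proof}

\begin{corollary}
For fixed $k\ge2$, the least memory with which $\Win(\Gamma)$ can be computed with bounded error in $\tilde{O}(n^{1.5})$ queries is $\tilde{\Theta}(n)$.
\end{corollary}
Indeed, either $S>n/(k\lambda^{12})$, or Theorem~\ref{th:value} applies and gives $S=\tilde{\Omega}(n)$. The upper bound is \cite[Algorithm 1]{kksk2020}.

\subsection{Solving All Positions}

The algorithm of \cite{kksk2020} finds the value of every position. For this task, Lemma~\ref{lem:last} shows that $t^*$ queries yield only $\tilde{O}(S)$ marked values, whatever has been stored before.

\begin{theorem}\label{th:all}
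Let $k\ge2$ and $\lambda\le S\le n/(k\lambda^{12})$. Every bounded-error quantum algorithm with memory $S$ that lists all values of a $k$-player Subtraction game, in any order, makes
$$T=\Omega\left(\frac{n^3}{k\,S^{1.5}\log^{16}n}\right)$$
queries.
\end{theorem}
\begin{proof}
We use the same random game. Let $V$ be a segment with at most $t^*$ queries, and let $P=\Pi^L_{\le d}V$. For a set $I$ of $g$ marked positions and $v\in\{0,1\}^I$, let $Z_{I,v}$ project onto the event that the first $g$ pairs with marked positions written by $V$ assign the values $v$ to $I$. These projectors are mutually orthogonal and independent of the input. The projector $Z=\sum_IZ_{I,(Mz_L)_I}$ describes the event that there are $g$ such pairs and they are distinct and correct. By Lemma~\ref{lem:hide},
$$\|ZP\|^2=\sum_{I,v}\E\big[\|Z_{I,v}P\|_\HS^2\cdot\mathbf{1}\{(Mz_L)_I=v\}\big]\le2^{-g}\|P\|^2\le2^{S-g}.$$
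By \eqref{eq:advice} and Lemma~\ref{lem:last}, this event has probability at most
$$\|ZV\|^2\le\big(2^{(S-g)/2}+2^{-g/4}\big)^2\le4\cdot2^{-g/2}.$$

If $T\le\lfloor R/g\rfloor t^*$, cut the algorithm into $\lfloor R/g\rfloor$ segments with at most $t^*$ queries each. In a successful run, one of them writes at least $g$ marked values, all correct. So the success probability is at most $4n\cdot2^{-g/2}<2/3$. Hence $T>\lfloor R/g\rfloor t^*$, and $\lfloor R/g\rfloor=\Theta\big(n/(k\lambda^4S)\big)$.
\qed
\end{proof}

\section{Restricted Subtraction Games}\label{sec:restricted}

\subsection{Concept of Solution}

One value of a restricted game can be found classically with $n$ queries and $O(\log n)$ bits, by following the only play \cite[Algorithm 3]{kksk2020}. The separation of \cite{hyzl2020,kksk2020} therefore concerns the vector of all values. Its classical complexity is $\Theta(n^2)$, which is attained with $O(\log n)$ bits by following the $n$ plays one after another.

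We require the values to be listed in order, which is how \cite[Algorithm 4]{kksk2020} produces them. The requirement matters here. The moves of a restricted game form a forest, and one can walk around each tree while storing only the current position and its depth \cite{cm1987}. The parent, the first child and the next sibling can each be found with high probability in $O(\sqrt{n}\log n)$ queries by minimum search \cite{dh1996}. So if the order is free, $O(n^{1.5}\log n)$ queries and $O(\log n)$ qubits suffice for bounded error.

\subsection{Quantum Query Complexity}

\begin{theorem}\label{th:restricted-lower}
Let $k\ge2$ and $\lambda\le S\le n/(96k)$. Every bounded-error quantum algorithm with memory $S$ that lists in order all values of a restricted $k$-player Subtraction game makes
$$T=\Omega\left(\frac{n^2}{k^{1.5}\sqrt{S}}\right)$$
queries.
\end{theorem}
\begin{proof}
The parameters of Section~\ref{sec:general} are not used here. Let $n$ be large, and put
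$$W=32S,\quad h=\left\lfloor\frac{n}{3kW}\right\rfloor\ge1,\quad\delta=\frac{1}{kW},\quad s=\frac{hW}{8},\quad t=\left\lfloor\frac{s}{2e^{25}\sqrt{\delta}}\right\rfloor .$$

\emph{The games.} There are layers $0,\ldots,2h$, in this order, each consisting of $kW$ consecutive positions $p_{i,a,r}$ with $1\le a\le W$ and $0\le r<k$. For $r\ge1$, the position $p_{i,a,r}$ is a delay of $p_{i,a,r-1}$. We call $p_{i,a,0}$ a \emph{head}. Heads of layer $0$ and positions outside the layers have no moves. For each $i\ge1$, choose a permutation $\pi_i$ of $\{1,\ldots,W\}$ and residues $r_{i,a}\in\mathbb{Z}_k$, uniformly and independently. The only move from $p_{i,a,0}$ leads to $p_{i-1,\pi_i(a),r_{i,a}}$. These games are restricted.

The value of a head of layer $i$ is $-i$ minus the sum of the $i$ residues along its play, modulo $k$. Since the $\pi_i$ are permutations, different heads of one layer use disjoint sets of residues.

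\emph{Approximation.} The random entries of $\Gamma$ form $2h$ blocks of size $W\times kW$. Suppose instead that they are independent cells with mean $\delta$. Segments are defined on these inputs too. A block then has the form described above with probability
$$W!\,k^W\delta^W(1-\delta)^{(kW-1)W}\ge e^{-2W},$$
and conditioning on this for all blocks gives our distribution. Write $\E_*$ and $\|\cdot\|_*$ for the expectation and the norm under our distribution, and $\|\cdot\|$ for the norm under independent cells. Then $\|F\|_*\le e^{2hW}\|F\|$ for every $F$.

Let $V$ be a segment with at most $t$ queries, and let $P$ be the part of its Fourier expansion of degree below $s$. By Lemma~\ref{lem:sparse}(a),
\begin{equation}\label{eq:approx}
\|V-P\|_*\le e^{2hW}\,2^{S/2}e^{-24s}\le2^{S/2}e^{-W},\qquad\text{so}\quad\|P\|_*\le2\cdot2^{S/2}.
\end{equation}

\emph{One layer in one segment.} Fix a layer $i>h$, and let $w\in\mathbb{Z}_k^W$ be the values of its heads. Let $Z_v$ project onto the event that $V$ writes exactly one pair for each of these heads, with values $v$. Put $q_v=\|Z_vP\|_\HS^2\ge0$, and let $\omega$ be a primitive $k$-th root of unity. Then
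$$\|Z_wP\|_*^2=k^{-W}\sum_{u\in\mathbb{Z}_k^W}\ \sum_v\E_*\big[q_v\,\omega^{u\cdot(w-v)}\big].$$
Fix the permutations. Each entry of $\Gamma$ then depends on at most one residue, so $q_v$ is a sum of functions of fewer than $2s=hW/4$ residues each. If $u$ has more than $W/4$ nonzero coordinates, then $\omega^{u\cdot w}$ is a constant times a product of nontrivial characters of more than $hW/4$ distinct residues. Such a $u$ contributes zero. The other $u$ form a fraction at most $e^{-W/8}$ of $\mathbb{Z}_k^W$, by Hoeffding's inequality. For each of them the inner sum has modulus at most $\sum_v\E_*[q_v]\le\|P\|_*^2$.

By \eqref{eq:advice} and \eqref{eq:approx}, the segment writes the heads of layer $i$ correctly with probability at most
$$\big(e^{-W/16}\|P\|_*+\|V-P\|_*\big)^2\le9\cdot2^Se^{-W/8}\le9\cdot2^{-4S}.$$

\emph{Counting segments.} If $T\le ht$, cut the algorithm into $h$ segments with at most $t$ queries each. In a successful run, the layers $h+1,\ldots,2h$ occupy $h$ disjoint intervals of the tape. There are only $h-1$ cuts, so one of these layers is written within a single segment. Since $h\le n\le2^S$, this has probability at most $9h^22^{-4S}\le9\cdot2^{-2S}<2/3$. Hence $T>ht=\Omega\big(n^2/(k^{1.5}\sqrt{S})\big)$.
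\qed
\end{proof}

\subsection{Quantum Algorithm}

Like \cite{hyzl2020,kksk2020}, we use exact Grover's search \cite{l2001}. Given $r$ bits of which at most one is $1$, it finds that bit or reports that there is none, without error, using $O(\sqrt{r})$ queries and $O(\log(r+1))$ qubits.

The subroutine $\textsc{Next}(p)$ applies this search to the first $1,2,4,\ldots$ of the entries $\Gamma_{p,p-1},\Gamma_{p,p-2},\ldots,\Gamma_{p,0}$, until it finds a move or has searched the whole row. It makes $O(\sqrt{p-i})$ queries if the move leads to $i$, and $O(\sqrt{p})$ queries if there is no move. Algorithm~\ref{alg:restricted} follows $B$ plays at once and always advances those with the largest heap. Plays that meet therefore share all their later searches.

\begin{algorithm}
\caption{Listing the values of a restricted $k$-player game $\Gamma$ in order}\label{alg:restricted}
\begin{algorithmic}
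\For{$a=1\ldots\lceil n/B\rceil$}\Comment{$O(n/B)$}
  \State $J\gets\{(a-1)B+1,\ldots,\min(aB,n)\}$
  \State $p_j\gets j$ and $\mu_j\gets0$ for all $j\in J$
  \While{$\max_{j\in J}p_j>0$}\Comment{$O(n\sqrt{B})$ queries in total}
    \State $p\gets\max_{j\in J}p_j$
    \State $i\gets\textsc{Next}(p)$
    \ForAll{$j\in J$ with $p_j=p$}
      \If{$p$ has no move}
        \State $p_j\gets0$
      \Else
        \State $p_j\gets i$ and $\mu_j\gets\mu_j+1$
      \EndIf
    \EndFor
  \EndWhile
  \State write $(j,(-\mu_j)\bmod k)$ for all $j\in J$, in increasing order of $j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:restricted-upper}
For $k\ge2$ and $1\le B\le n$, Algorithm~\ref{alg:restricted} lists in order all values of a restricted game, with no error, $O(n^2/\sqrt{B})$ queries and memory $O(B\log n)$.
\end{theorem}
\begin{proof}
When the while loop ends, $\mu_j$ is the length of the only play from $j$, so $\Win(\Gamma,j)=(-\mu_j)\bmod k$. The algorithm stores $O(B)$ integers not exceeding $n$, and the registers of one search.

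Consider one set $J$. The value of $p$ strictly decreases, so the while loop has at most $n$ iterations. In iteration $\tau$, at least one $p_j$ decreases by some $\Delta_\tau\ge1$, and $\textsc{Next}$ makes $O(\sqrt{\Delta_\tau})$ queries. Each $p_j$ decreases by at most $n$ in total, so $\sum_\tau\Delta_\tau\le Bn$. By the Cauchy--Schwarz inequality,
$$\sum_\tau\sqrt{\Delta_\tau}\le\sqrt{n\cdot Bn}=n\sqrt{B}.$$
Summing over the $\lceil n/B\rceil$ sets gives the bound.
\qed
\end{proof}

Thus, for fixed $k$ and $C\log n\le S\le n/(96k)$ with a suitable constant $C$, the complexity of listing in order lies between $\Omega(n^2/\sqrt{S})$ and $O(n^2\sqrt{(\log n)/S})$, for exact and for bounded-error algorithms alike.

\section{Conclusion}

For a fixed number of players and memory $S\le n/\mathrm{polylog}\,n$, the quantum advantage in solving a Subtraction game is at most $\tilde{O}(\sqrt{S})$. For listing the values of a restricted game in order, it is $\tilde{\Theta}(\sqrt{S})$. For these two tasks, the tables in the algorithms of \cite{kksk2020} cannot be made polynomially smaller without a polynomial increase in the number of queries.

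With two players, the positions of value $0$ form the lexicographically first maximal independent set of the undirected graph underlying $\Gamma$. So Theorems~\ref{th:value} and~\ref{th:all} also hold for that problem in the adjacency matrix model.

We have no algorithm matching these two theorems when $S$ is polynomially smaller than $n$, and the true tradeoff for general games may be steeper. Our bounds also charge for classical memory. It remains open how many gates are needed when classical memory is plentiful but cannot be read in superposition.

\end{document}
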